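\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[algo2e, noend]{algorithm2e}

\title{Minimal Proof Search in Small Memory:\\ Near-Quadratic for Increasing Aggregators,\\ Near-Linear for Additive Integer Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Minimal Proof Search (MPS) is a best-first tree search that finds a cheapest proof or disproof for a model checking problem in Multi-agent Modal Logic K. It stores every node it generates.

We show that the stored tree can be dispensed with. Suppose that MPS, breaking ties from the left, expands $n$ nodes of a tree of depth $d$ and branching factor $b$. For every fixed $\varepsilon>0$ and all increasing cost aggregators, a deterministic algorithm prints the same (dis)proof with $O(n^{2+\varepsilon})$ expansions and a number of memory words polynomial in $b$, $d$ and $\log n$. For additive integer costs, $O(n^{1+\varepsilon})$ expansions suffice, with memory polynomial in the same parameters and the bit length of the costs. As in MPS, transpositions are not merged.

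These are And/Or counterparts of the guarantees that IDA* and budgeted tree search provide for A*. The first comes from a simulation theorem for all best-first tree searches with monotone local update and selection rules.
\end{abstract}

\section{Introduction}

Best-first search in And/Or trees is a standard way of solving games, and memory is its standard bottleneck~\cite{survey}. Saffidine's Minimal Proof Search (MPS)~\cite{mps} is a best-first model checker for Multi-agent Modal Logic K. It is guided by two effort numbers per node and returns a (dis)proof of minimal cost. Saffidine names memory consumption as the first of its limitations. He suggests a depth-first version that would stand to MPS as IDA* stands to A*, and points out that such a version would re-expand the nodes it has forgotten. How many re-expansions are needed was left open.

We present \emph{Horizon Search}, an algorithm that computes the exact effort numbers reached by MPS after any given number of steps, without building the tree. Let $n$ be the number of expansions of MPS with leftmost tie-breaking, $d$ the depth of the formula and $b$ the branching factor. For every fixed $\varepsilon>0$, we obtain the (dis)proof of MPS with
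\begin{itemize}
\item $O(n^{2+\varepsilon})$ expansions for all the increasing cost aggregators allowed in~\cite{mps};
\item $O(n^{1+\varepsilon})$ expansions for additive integer costs, such as the number or the total price of the queries in the proof, and also for modal depth.
\end{itemize}
The number of words stored is polynomial in $b$, $d$ and $\log n$, and for additive costs in their bit length. The bounds hold on every instance, however irregularly its tree grows.

For path finding, this question is well understood. On trees, IDA* and RBFS use linear memory and can need quadratically more expansions than A*~\cite{ida,rbfs}. Karp, Saks and Wigderson obtained time $n^{1+o(1)}$ in small space for the underlying selection problem~\cite{ksw}, and Borst et al.\ reduced this to $O(n\log^3n)$ with randomization~\cite{borst}. For integer costs, the budgeted tree search of Helmert et al.\ has an overhead logarithmic in the solution cost~\cite{ibex}. In all these works, a single threshold describes the region explored by the best-first algorithm. This fails in an And/Or tree. Each node has its own thresholds, which depend on the numbers reached by its siblings, and these depend on thresholds in turn.

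The closest algorithms for And/Or trees are Nagai's depth-first version~\cite{nagai} of Proof Number Search (PNS)~\cite{pns}, its refinement by the $1+\epsilon$ trick~\cite{trick}, memory-bounded AO*~\cite{mao}, and recursive best-first AND/OR search~\cite{rbfaoo}. They limit re-expansions by caching nodes or by relaxing thresholds. We know of no polynomial bound on their overhead when memory is restricted as it is here, nor of any earlier such bound for MPS.

Horizon Search stores only the nodes that receive a large share of the steps, and recomputes the other subtrees on demand. It lets the budgets of subtrees grow geometrically, an idea also found in~\cite{ksw,trick,ibex}. The main difficulty is to find out exactly how far MPS has advanced in each forgotten subtree while recomputing each of them only a few times. For arbitrary aggregators, we show that the answer has a short certificate, and we adapt the classical argument that bounds query complexity by the square of certificate size~\cite{bi,tardos}. For additive costs, we use the fact that the two effort numbers combine like voltage and current in a series-parallel network of monotone elements~\cite{minty}. We solve this network by a scaling method in the spirit of separable convex optimization~\cite{hs}, arranged so that the number of queries to each element depends only logarithmically on the size of the network and polynomially on its depth.

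Section~\ref{sec:def} defines monotone searches and places MPS among them. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:prop} proves its correctness and the two bounds, and exhibits an obstacle to extending the second bound to PNS. We end with the questions that remain open.

\section{Definitions}
\label{sec:def}

Trees are finite and ordered. Every branch has at most $d$ nodes and every node has at most $b\geq2$ children, where $b$ and $d$ are known. In complexity bounds, $\log x$ stands for $\max(2,\log_2x)$.

\subsection{Monotone Searches}

\begin{definition}
A \emph{monotone search} consists of a tree, a partially ordered set of \emph{values}, and the following data for each node $x$ with children $y_1,\dots,y_k$, $k\geq0$:
\begin{itemize}
\item an \emph{initial value} $\iota_x$;
\item a nondecreasing \emph{update function} $U_x$ from $k$-tuples of values to values, such that $\iota_x\leq U_x(\iota_{y_1},\dots,\iota_{y_k})$;
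\item a nondecreasing \emph{key function} $K_x$ from values to a totally ordered set.
\end{itemize}
Given a value for each child, the \emph{preferred} child is the leftmost one of least key.
\end{definition}

A best-first algorithm repeatedly descends through preferred children, expands the leaf it reaches, and updates the ancestors. What happens below a node depends only on the number of descents that have reached that node. We can therefore describe the algorithm recursively.

\begin{definition}
\label{def:run}
The \emph{run} at $x$ is the sequence of values $s_x(0)=\iota_x,s_x(1),s_x(2),\dots$ defined as follows. Step $1$ at $x$ expands $x$. If, after $t\geq1$ steps at $x$, each child $y_j$ has received $t_j$ steps, then
\[ s_x(t)=U_x\bigl(s_{y_1}(t_1),\dots,s_{y_k}(t_k)\bigr), \]
and step $t+1$ is passed to the child preferred under these values. If $x$ has no children, the steps after the first do nothing.
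\end{definition}

By induction on the tree, runs are nondecreasing. Give step $i\geq1$ of child $y_j$ the \emph{rank} $\bigl(K_x(s_{y_j}(i-1)),j,i\bigr)$, and compare ranks lexicographically. The ranks of the steps of one child increase, and the preferred child is the one whose next step has least rank. This gives the following lemma.

\begin{lemma}
\label{lem:merge}
If $x$ has children and $t\geq1$, the steps passed on during the first $t$ steps at $x$ are the $t-1$ steps of least rank.
\end{lemma}

An algorithm learns about the tree only by \emph{expanding} nodes. Expanding $x$ reveals $U_x$, $K_x$, the children of $x$ and their initial values. Repeated expansions are all counted. Memory is counted in \emph{words}, each holding a node with its data, a value, or an integer counter. Output is write-only.

\subsection{And/Or Searches and MPS}

As in~\cite{mps}, an \emph{aggregator} maps finite multisets over $[0,\infty]$ to $[0,\infty]$. It does not decrease when an element is added or increased, and it is infinite exactly when the multiset contains $\infty$. We set $\min\emptyset=\infty$.

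\begin{definition}
\label{def:andor}
An \emph{And/Or search} is a monotone search whose values are pairs $(P,D)\in[0,\infty]^2$, ordered coordinatewise, with these properties.
\begin{itemize}
\item The initial values $\iota_x=(I_x,J_x)$ are finite.
\item Each node $x$ has an aggregator $A_x$ and is an And node or an Or node. At an And node, $U_x$ maps the values $(P_j,D_j)$ of the children to
\[ \bigl(A_x(\{P_1,\dots,P_k\}),\ \min\nolimits_jA_x(\{D_j\})\bigr), \]
and $K_x(P,D)=A_x(\{D\})$. At an Or node, the coordinates exchange roles.
\item The values $s_x(0)$ and $s_x(1)$ differ in at most one coordinate.
\end{itemize}
The search is \emph{additive with bound} $\kappa\geq1$ if $A_x(X)=a_x+\sum X$ for every $x$, and all the $a_x$, $I_x$ and $J_x$ are integers in $[0,\kappa]$.
\end{definition}

We recall MPS and check that it is an And/Or search. Its nodes are pairs $(w,\psi)$ of a game state and a subformula. An atom has no children. The children of a negation or a conjunction are its immediate subformulas in the same state. The children of $(w,\Box_i\psi)$ are the pairs $(w',\psi)$ such that agent $i$ can move from $w$ to $w'$. Costs are given by a price $k(\alpha)$ for each atom $\alpha$ and by aggregators $A_\wedge$ and $A_i$. The minimal proof and disproof numbers of a new leaf are
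\begin{align*}
I(\alpha)&=k(\alpha), & J(\alpha)&=k(\alpha),\\
I(\neg\psi)&=J(\psi), & J(\neg\psi)&=I(\psi),\\
I(\psi_1\wedge\psi_2)&=A_\wedge(\{I(\psi_1),I(\psi_2)\}), & J(\psi_1\wedge\psi_2)&=\min\nolimits_jA_\wedge(\{J(\psi_j)\}),\\
I(\Box_i\psi)&=A_i(\emptyset), & J(\Box_i\psi)&=A_i(\{J(\psi)\}).
\end{align*}
Conjunctions and boxes update and select like And nodes, and negations swap the two numbers. Expanding an atom sets one of its numbers to $\infty$, according to its truth value.

Swap the two numbers at every node that lies below an odd number of negations. Conjunctions and boxes become And or Or nodes according to this parity. Negations become unary nodes that copy the value of their child. Atoms become childless And or Or nodes with $A_x(\emptyset)=k(\alpha)$. Expanding a negation or a conjunction changes nothing. Expanding a box can only raise its proof number if there is a move, and only raises its disproof number otherwise. Thus Definition~\ref{def:andor} is satisfied.

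We say that the costs are \emph{additive integer costs} if the prices are nonnegative integers and each aggregator is the sum plus a nonnegative integer constant. The search is then additive. We can take for $\kappa$ one plus the total of the prices and constants over all positions of the formula.

\subsection{Staircases and (Dis)Proofs}

A pair is \emph{solved} if it has an infinite coordinate. A \emph{staircase} is a nondecreasing sequence of pairs that starts unsolved, changes at most one coordinate per step, eventually becomes solved, and is constant from then on.

\begin{lemma}
\label{lem:stair}
Let $x$ be a node of an And/Or search. Apply Definition~\ref{def:run} with any staircase starting at $\iota_y$ in place of the run of each child $y$. The resulting run at $x$ is a staircase, and no solved child receives a step before $x$ is solved. If $x$ is an And node that ends with $P=\infty$, or an Or node that ends with $D=\infty$, then exactly one child reaches $\infty$ in that coordinate, and it stays preferred from then on.
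\end{lemma}

\begin{proof}
By symmetry, let $x$ be an And node. The childless case is immediate. A change in one coordinate of a child affects only that coordinate of $x$. While $x$ is unsolved, all children have finite $P$ and the preferred one has finite $D$. Every step therefore goes to an unsolved child, and $x$ is eventually solved. If $D$ becomes infinite, then all children are solved and nothing changes any more. If $P$ becomes infinite, then it does so at the child that received the step. The key of that child is unchanged, so it receives all later steps, and its value is constant.
\qed
\end{proof}

In particular, all runs of an And/Or search are staircases. Let $n_x$ be the time at which $s_x$ becomes solved. MPS performs $n=n_r$ expansions, where $r$ is the root. We call the child singled out in Lemma~\ref{lem:stair} \emph{decisive}. The \emph{(dis)proof of MPS} is obtained from the root by keeping only the decisive child where there is one, and all children elsewhere. It has minimal cost~\cite[Sect.~4.2]{mps}.

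\section{Horizon Search}
\label{sec:alg}

In this section, the search is an arbitrary monotone search. Our aim is to compute $s_x(B)$ for a given node $x$ and budget $B\geq1$.

\subsection{Frames and Probes}

A \emph{frame} with root $z$ is a tree obtained from $z$ by repeatedly expanding a leaf and adding all its children. The expanded nodes are \emph{inner} nodes, and the others form the \emph{frontier}. A \emph{stream} for a frontier node $y$ is a nondecreasing sequence of values that starts at $\iota_y$. Any family $\sigma$ of streams, one for each frontier node, determines nondecreasing runs at the inner nodes through Definition~\ref{def:run}. Lemma~\ref{lem:merge} applies to these runs. The true runs are those given by $\sigma_y=s_y$.

The state of a frame at a given time is certified by only $d$ entries of each stream.

\begin{lemma}
\label{lem:local}
Suppose that under $\sigma$, the first $T$ steps at the root of a frame pass $t_y$ steps to each frontier node $y$. Let $\sigma'$ be a family of streams with $\sigma'_y(i)=\sigma_y(i)$ whenever $t_y-d<i\leq t_y$. Then under $\sigma'$ the first $T$ steps also pass $t_y$ steps to each $y$, and they lead to the same value at the root.
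\end{lemma}

\begin{proof}
Negative times are ignored throughout. We prove a stronger statement for frames of height at most $h$, counted in edges. If $g\geq0$ and the streams agree on $[t_y-g-h,t_y]$, then the numbers $t_y$ are preserved and the two runs at the root agree on $[T-g,T]$. The lemma is the case $g=0$, $h=d-1$.

The statement is clear if $T=0$ or if the frame is a single node. Otherwise, let $T_u$ be the number of steps passed to the child $u$ of the root under $\sigma$. By induction with $g+1$ and $h-1$, the two runs at $u$ agree on $[T_u-g-1,T_u]$, and $T_u$ steps at $u$ are distributed over the frontier in the same way.

Take $i\in[T-g,T]$ with $i\geq1$, and let the first $i$ steps pass $i_u$ steps to $u$ under $\sigma$. Then $T_u-g\leq i_u\leq T_u$. By Lemma~\ref{lem:merge}, the numbers $i_u$ are characterized by two conditions: their sum is $i-1$, and step $i_u$ of $u$ has smaller rank than step $i_v+1$ of $v$ for all children $u,v$ with $i_u\geq1$. These conditions involve the run at each $u$ only at times $i_u-1$ and $i_u$, so they also hold under $\sigma'$. The distribution among the children and the value at time $i$ are therefore the same. The case $i=T$ shows that the $t_y$ are preserved.
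\qed
\end{proof}

Each node $y$ of a frame will carry an integer $H_y\geq0$, its \emph{horizon}.

\begin{definition}
A frame with root $z$ is \emph{sufficient} if the first $H_z$ steps of the true run at $z$ pass at most $H_y$ steps to each frontier node $y$. A \emph{probe} of a frontier node $y$ is a request for $s_y(i)$ with $1\leq i\leq H_y$. A \emph{resolver} is a procedure that computes $s_z(H_z)$ from a sufficient frame by means of probes, without expanding any node itself.
\end{definition}

\subsection{The Algorithm}

Algorithm~\ref{alg:horizon} has an integer parameter $m\geq2$ and uses $\eta=1/(2d)$. Each call to \texttt{value} with $B>m$ builds its own frame, which is discarded when the call returns. A node becomes inner when its horizon exceeds $B/m$. Besides its horizon, a node $y$ stores the value $v_y=s_y(H_y)$ and a counter $L_y$. The counter records a number of steps that $y$ is known to receive before any child of its parent is taken beyond its horizon. The probes of the resolver are answered by recursive calls to \texttt{value}. The resolvers themselves are given in Sect.~\ref{sec:prop}.

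\begin{algorithm2e}[t]
\DontPrintSemicolon
\SetKwFunction{Value}{value}
\SetKwFunction{Settle}{settle}
\Value{node $x$, budget $B$}\;
\If{$B\leq m$}{
  perform $B$ steps at $x$, storing the whole tree\;
  \Return{$s_x(B)$}\;
}
start a frame with the single node $x$, and set $H_x\leftarrow B$\;
\Settle{$x$}\;
\Return{$v_x$}\;
\BlankLine
\BlankLine
\Settle{node $z$}\;
\eIf{$H_z\leq B/m$}{
  $v_z\leftarrow$ \Value{$z$, $H_z$}\;
}{
  \If{$z$ is a frontier node}{
    expand $z$\;
    set $L_y\leftarrow0$, $H_y\leftarrow0$ and $v_y\leftarrow\iota_y$ for each child $y$\;
  }
  \While{$z$ has children and $1+\sum_{y\text{ child of }z}L_y<H_z$}{
    $y\leftarrow$ the leftmost child minimizing $K_z(v_y)$\;
    $L_y\leftarrow H_y+1$\;
    $H_y\leftarrow\lfloor(1+\eta)L_y\rfloor$\;
    \Settle{$y$}\;
  }
  $v_z\leftarrow$ the result of the resolver on the subframe rooted at $z$\;
}
\caption{Horizon Search.}
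\label{alg:horizon}
\end{algorithm2e}

\section{Properties of Horizon Search}
\label{sec:prop}

\subsection{Correctness and Cost of the Recursion}

\begin{proposition}
\label{prop:correct}
The resolver is only called on sufficient frames, and $\mathtt{value}(x,B)$ returns $s_x(B)$.
\end{proposition}

\begin{proof}
We show that $\mathtt{settle}(z)$ returns with $v_z=s_z(H_z)$ and with a sufficient subframe at $z$. We use induction on $B$, and for fixed $B$ on the height of $z$ in the tree. If $H_z\leq B/m$, then $z$ is a frontier node and the induction on $B$ applies. The case of a childless inner node is clear. In the remaining case, each iteration of the loop increases some $L_y$, so the loop ends.

Call step $i$ of a child $y$ \emph{late} if $i>H_y$. Since $v_y=s_y(H_y)$ for all children, the late step of least rank is step $H_y+1$ of the child $y$ chosen by the loop. After the two assignments, steps $1,\dots,L_y$ of $y$ are not late, and they have smaller rank than every late step. This remains true afterwards, because horizons only grow.

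So at least $\sum_yL_y$ steps have smaller rank than every late step. When the loop ends, this sum is at least $H_z-1$. By Lemma~\ref{lem:merge}, the first $H_z$ steps at $z$ pass at most $H_y$ steps to each child $y$. The subframes at the children are sufficient, hence so is the subframe at $z$.
\qed
\end{proof}

\begin{proposition}
\label{prop:cost}
The frame of $\mathtt{value}(x,B)$ has at most $4mbd$ nodes, and the horizons of its frontier add up to less than $3B$. Calls to $\mathtt{value}$ are nested to depth $O(\log B)$. If every call to the resolver, at any depth, probes each frontier node at most $\Pi\geq1$ times, then the total number of expansions is at most
\[ B^{1+\log_mZ},\qquad\text{where } Z=c\,d^3\,\Pi\log B \]
and $c$ is an absolute constant.
\end{proposition}

\begin{proof}
An iteration of the loop at $z$ starts with $\sum_yL_y\leq H_z-2$ and replaces one $L_y$ by at most $(1+\eta)L_y+1$. Hence the children of $z$ always satisfy
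\[ \sum_yH_y\leq(1+\eta)\sum_yL_y\leq(1+\eta)^2H_z. \]
It follows that the horizons of any antichain of the frame add up to at most $(1+\eta)^{2d}B<3B$. There are thus fewer than $3m$ inner nodes at each depth, and at most $1+3mbd\leq4mbd$ nodes in all. The horizons of all nodes together add up to less than $3dB$. Recursive calls have budget at most $B/m$, which bounds their nesting.

Each increase of $H_y$ multiplies $H_y+1$ by at least $1+\eta$, so each node is settled $O(d\log B)$ times. A node $y$ has fewer than $d$ ancestors. It is therefore the argument of $O(d^2\Pi\log B)$ recursive calls made from this frame, each with a budget no larger than its final horizon. For a suitable $c$, the budgets of the recursive calls and the at most $3md\leq3dB$ expansions of the frame itself add up to at most $ZB$.

Keep $Z$ at its value for the outermost call, and let $\gamma=\log_mZ$. We show by induction that a call with budget $B$ makes at most $B^{1+\gamma}$ expansions. This is clear if $B\leq m$. Otherwise, a recursive call with budget $B'$ makes at most $B'(B/m)^\gamma$ expansions, and the total is at most $ZB(B/m)^\gamma=B^{1+\gamma}$.
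\qed
\end{proof}

\subsection{Overhead for Arbitrary Monotone Searches}
\label{sec:general}

Streams that change value only a few times can be handled in compressed form, as lists of constant pieces. A child stays preferred until its value changes. The run at an inner node is therefore obtained by merging the pieces of its children, and it has at most one more change than they have together. The runs in a frame, and the distribution of any number of steps over its frontier, can thus be computed with $O(d)$ words per piece and per node, in time polynomial in these quantities. Our first resolver applies this computation to successive guesses of the streams.

\begin{proposition}
\label{prop:general}
For every monotone search, there is a resolver that handles the frames of $\mathtt{value}(x,B)$ with $O(mbd^3\log B)$ probes per frontier node. Its own time and memory are polynomial in $m$, $b$, $d$ and $\log B$.
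\end{proposition}

\begin{proof}
Let $z$ be the root and put $\sigma_y(i)=s_y(\min(i,H_y))$. By sufficiency and Lemma~\ref{lem:local}, the value at $z$ after $H_z$ steps under $\sigma$ is $s_z(H_z)$. Let $t_y$ be the number of these steps passed to $y$, and let $W_y=\{i\geq0 : t_y-d<i\leq t_y\}$. The sets $W_y$ are not known to the resolver.

A time $i$ is \emph{known} for $y$ if $i=0$, if $i\geq H_y$, or if $s_y(i)$ has been probed. The value of $\sigma_y$ at every known time is available. A \emph{gap} is a maximal interval of unknown times. The resolver repeats the following round.
\begin{enumerate}
\item Let $\hat\sigma_y(i)$ be the value of $\sigma_y$ at the last known time not after $i$. Compute in compressed form the number $\hat t_y$ of steps that $y$ receives during $H_z$ steps under $\hat\sigma$. Let $\hat W_y=\{i\geq0 : \hat t_y-d<i\leq\hat t_y\}$.
\item If no $\hat W_y$ contains an unknown time, return the value of $z$ after $H_z$ steps under $\hat\sigma$.
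\item Otherwise, for each $y$, probe the midpoint of every gap that meets $\hat W_y$.
\end{enumerate}
When the resolver returns, $\sigma$ and $\hat\sigma$ agree on the sets $\hat W_y$, so the answer is correct by Lemma~\ref{lem:local}.

We claim that in every round that reaches the third item, some gap of some $y$ meets both $W_y$ and $\hat W_y$. Suppose not. Let $\sigma'_y$ be equal to $\sigma_y$ on the gaps that meet $W_y$, and to $\hat\sigma_y$ elsewhere. It is nondecreasing, because $\sigma_y$ and $\hat\sigma_y$ are nondecreasing and agree at the known times on both sides of each gap. It agrees with $\sigma_y$ on $W_y$ and with $\hat\sigma_y$ on $\hat W_y$. By Lemma~\ref{lem:local}, applied twice, the number of steps that $y$ receives under $\sigma'$ equals both $t_y$ and $\hat t_y$. Hence $W_y=\hat W_y$ for all $y$. Some $\hat W_y$ contains an unknown time, and the gap of that time meets both sets, a contradiction.

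Each such round therefore either makes an element of some $W_y$ known or halves the gap containing it. There are at most $4mbd\cdot d$ elements, and gaps have length less than $3B$. So there are $O(mbd^2\log B)$ rounds, and each of them probes a frontier node at most $d$ times.
\qed
\end{proof}

\begin{theorem}
\label{thm:general}
Let $0<\varepsilon\leq1$. In any monotone search, $s_x(t)$ can be computed for $t\geq1$ with at most $t^{2+\varepsilon}$ expansions and $(bd\log t)^{O(1/\varepsilon)}$ words of memory.
\end{theorem}

\begin{proof}
Call $\mathtt{value}(x,t)$ with the resolver of Prop.~\ref{prop:general}. In Prop.~\ref{prop:cost} we have $Z\leq m\Lambda$, where $\Lambda=c'bd^6\log^2t$ and $c'\geq1$ is an absolute constant. With $m=\lceil\Lambda^{1/\varepsilon}\rceil$ we get $\log_mZ\leq1+\varepsilon$. Each of the $O(\log t)$ active calls uses memory polynomial in $m$.
\qed
\end{proof}

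\subsection{Overhead for Additive Searches}
\label{sec:additive}

The exponent $2$ in Theorem~\ref{thm:general} comes from the factor $m$ in the number of probes. We now remove this factor for additive And/Or searches with bound $\kappa$.

Fix a sufficient frame arising in $\mathtt{value}(x,B)$. For each frontier node $y$, take the stream that follows $s_y$ up to time $H_y$ and then, if it is still unsolved, sets $P$ to $\infty$ in one more step and stays constant. Throughout this subsection, runs are those determined by these streams. They are staircases by Lemma~\ref{lem:stair}, and they give the correct value at the horizon of the root by Lemma~\ref{lem:local}.

A finite coordinate at a node is at most $\kappa$ times the number of nodes generated in its subtree. The frame has at most $4mbd<4bdB$ nodes, and the streams account for fewer than $3bB$ others. All finite coordinates are therefore less than
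\[ M=8\kappa bdB. \]
For a node $u$ with run $(P(t),D(t))$ and for integers $p$ and $q$, define
\begin{gather*}
F_u(p)=\min\{D(t) : P(t)>p\},\qquad G_u(q)=\min\{P(t) : D(t)>q\},\\
\theta_u(p,q)=\min\{t : P(t)>p\text{ or }D(t)>q\}.
\end{gather*}
The functions $F_u$ and $G_u$ are nondecreasing. We have $F_u(p)=J_u$ for $p<I_u$ and $G_u(q)=I_u$ for $q<J_u$. At a frontier node, each of the three functions can be evaluated by binary search with $O(\log M)$ probes.

\begin{lemma}
\label{lem:network}
Every node $u$ satisfies
\begin{equation}
\label{eq:inverse}
F_u(p)=\min\{q\geq J_u : G_u(q)>p\},\qquad G_u(q)=\min\{p\geq I_u : F_u(p)>q\}.
\end{equation}
If $u$ is an inner node and $a=a_u$, then, with sums over the children of $u$,
\begin{align}
F_u(p)&=a+\textstyle\sum_yF_y(p-a) &&\text{if $u$ is an Or node and $p\geq I_u$,}\label{eq:or}\\
G_u(q)&=a+\textstyle\sum_yG_y(q-a) &&\text{if $u$ is an And node and $q\geq J_u$.}\label{eq:and}
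\end{align}
\end{lemma}

\begin{proof}
Let $q\geq J_u$. We have $F_u(p)\leq q$ if and only if the run visits the region $\{P>p,\ D\leq q\}$, and $G_u(q)>p$ if and only if it avoids the region $\{P\leq p,\ D>q\}$. A nondecreasing run cannot visit both regions. If it does not start in the first, then it starts in $\{P\leq p,\ D\leq q\}$. It leaves this set by a step that changes a single coordinate, and so it visits one of the two regions. Thus $F_u(p)\leq q$ is equivalent to $G_u(q)>p$. As $F_u(p)\geq J_u$, this proves the first half of~\eqref{eq:inverse}.

Let $u$ be an Or node and $p\geq I_u$. After $u$ is expanded, the steps that its children take from values with $P\leq p-a$ come before all others. If every child eventually has $P>p-a$, then $u$ first has $P>p$ when exactly these steps have been taken. Each child $y$ then has $D=F_y(p-a)$. Otherwise, both sides of~\eqref{eq:or} are infinite. The remaining identities are symmetric.
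\qed
\end{proof}

Evaluating these identities by nested binary searches would cost a factor of $\log M$ at every alternation. We refine all the functions simultaneously instead.

\begin{lemma}
\label{lem:scaling}
For a node $u$ and an integer $q_0<M$, the number $G_u(q_0)$ can be computed with $O(d\log^2M)$ probes of each frontier node in the subframe at $u$. The same holds for $F_u(p_0)$ with $p_0<M$.
\end{lemma}

\begin{proof}
By symmetry we treat $G_u(q_0)$. All intervals are intervals of integers, and $a$ denotes the constant of the inner node under discussion.

\smallskip\noindent\emph{Bounds.}
For each node $z$ of the subframe we maintain nondecreasing functions $I_z\leq G_z^-\leq G_z\leq G_z^+$ on the integers less than $M$. At a frontier node, $G_z^-(q)$ is the largest value of $G_z$ evaluated so far at a point $\leq q$, or $I_z$ if there is none. Likewise, $G_z^+(q)$ is the smallest value evaluated at a point $\geq q$, or $\infty$ if there is none. At every node, put
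\[ F_z^{\mp}(p)=\min\bigl(\{q : J_z\leq q<M,\ G_z^{\pm}(q)>p\}\cup\{M\}\bigr). \]
By~\eqref{eq:inverse}, $F_z^-\leq\min(F_z,M)\leq F_z^+$. At an inner And node, let $G_z^\pm(q)$ be $I_z$ for $q<J_z$, and $a+\sum_yG_y^\pm(q-a)$ otherwise. At an inner Or node, let
\[ S_z^\pm(p)=a+\textstyle\sum_yF_y^\pm(p-a),\qquad G_z^{\pm}(q)=\min\{p\geq I_z : S_z^{\mp}(p)>q\}. \]
These are valid bounds by Lemma~\ref{lem:network}, since capping the summands at $M$ does not affect whether their sum exceeds $q<M$. New evaluations can only tighten the bounds.

\smallskip\noindent\emph{Windows.}
The current bounds determine an interval $Q_z$ for each node, from the top down. We start with $Q_u=\{q_0\}$. The children of an And node $z$ receive the interval $Q_z-a$. For an Or node $z$, let $R_z$ be the set of $p\geq I_z$ such that $[S_z^-(p),S_z^+(p))$ meets $Q_z$. A child $y$ of $z$ receives the smallest interval that contains $[F_y^-(p-a),F_y^+(p-a))$ for every $p\in R_z$. Windows may be empty, and they have at most $M$ elements. When the bounds tighten, all the sets $Q_z$ and $R_z$ can only shrink, by induction from the top.

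\smallskip\noindent\emph{Rounds.}
For a frontier node $y$, let $\omega_y=|Q_y|$ and $e_y=\lfloor\omega_y/(4d)\rfloor$. Define $\omega_z$ and $e_z$ at an inner node as the maxima of those of its children if $z$ is an And node, and as their sums if $z$ is an Or node. Both are $0$ if there are no children. Then $e_z\leq\omega_z/(4d)$ everywhere.

A round evaluates $G_y$ at every $(e_y+1)$-th element of $Q_y$, for each frontier node $y$. This is fewer than $4d$ evaluations per node. In the analysis of a round, $Q$, $R$, $\omega$ and $e$ refer to its start, while $Q'$, $R'$ and $\omega'$ refer to its end. The bounds are always those at its end.

\smallskip\noindent\emph{Accuracy after a round.}
We show by induction from the frontier that
\begin{equation}
\label{eq:tight}
G_z^+(q)\leq G_z^-(q')\qquad\text{for all }q,q'\in Q_z\text{ with }q'-q\geq e_z,
\end{equation}
and that every inner Or node satisfies
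\begin{equation}
\label{eq:gap}
S_z^+(p)-S_z^-(p)\leq e_z\qquad\text{for all }p\in R_z.
\end{equation}
At a frontier node, $[q,q']$ contains an evaluated point, which gives~\eqref{eq:tight}. At an And node, either $q<J_z$ and $G_z^+(q)=I_z\leq G_z^-(q')$, or we add up the inequalities of the children.

Let $z$ be an Or node, $p\in R_z$, and $y$ a child of $z$. The interval $[F_y^-(p-a),F_y^+(p-a))$ lies in $Q_y$. If it had more than $e_y$ elements, its first and last elements $q$ and $q'$ would satisfy $q'-q\geq e_y$ and $G_y^+(q)>p-a\geq G_y^-(q')$, contrary to~\eqref{eq:tight} at $y$. Summing over the children gives~\eqref{eq:gap}.

Now suppose that~\eqref{eq:tight} fails at $z$ for $q$ and $q'$. Then $p=G_z^-(q')$ is finite and $I_z\leq p<G_z^+(q)$. Hence $S_z^-(p)\leq q$ and $S_z^+(p)>q'$. So $p\in R_z$ and $S_z^+(p)-S_z^-(p)>e_z$, contrary to~\eqref{eq:gap}.

\smallskip\noindent\emph{Progress.}
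We first show that the children of an Or node $z$ satisfy
\begin{equation}
\label{eq:split}
\textstyle\sum_y|Q'_y|\leq|Q'_z|+2e_z.
\end{equation}
This is clear if $R'_z$ is empty. Otherwise, let $p_1=\min R'_z$. The functions $F_y^+$ are nondecreasing, bounded and integer-valued, so some $p_2\in R'_z$ maximizes all the $F_y^+(p-a)$ over $p\in R'_z$. Then $Q'_y\subseteq[F_y^-(p_1-a),F_y^+(p_2-a))$, and the sum in~\eqref{eq:split} is at most $S_z^+(p_2)-S_z^-(p_1)$. For $i=1,2$, the interval $[S_z^-(p_i),S_z^+(p_i))$ meets $Q'_z$, and by~\eqref{eq:gap} it has at most $e_z$ elements. This proves~\eqref{eq:split}.

It follows that a node $z$ whose subframe has height at most $h$ satisfies
\[ \omega'_z\leq|Q'_z|+\frac{h\,\omega_z}{2d}. \]
Indeed, this is immediate for $h=0$. At an And node, the windows of the children have $|Q'_z|$ elements and we take a maximum. At an Or node, we add up the bounds of the children for $h-1$ and use~\eqref{eq:split} with $2e_z\leq\omega_z/(2d)$.

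At the top we get $\omega'_u\leq1+\omega_u/2$. Initially $\omega_u\leq M^2$, because the frame has fewer than $M$ nodes. After $O(\log M)$ rounds we thus have $\omega_u\leq2$. In the next round $e_u=0$, and~\eqref{eq:tight} gives $G_u^+(q_0)=G_u^-(q_0)$. Each frontier node has been evaluated $O(d\log M)$ times, at $O(\log M)$ probes per evaluation.
\qed
\end{proof}

The functions $F$ and $G$ give the shape of a staircase. It remains to find which of its points is reached at a given time, taking the ties into account.

\begin{proposition}
\label{prop:additive}
For additive And/Or searches, there is a resolver that makes $O(d^2\log^3M)$ probes per frontier node. It uses $mb\,(d\log M)^{O(1)}$ words, and time polynomial in this quantity.
\end{proposition}

\begin{proof}
We first compute $\theta_z(p,q)$ for an inner node $z$ and integers $p,q<M$. By symmetry, let $z$ be an Or node, with constant $a$ and children numbered $1,\dots,k$. The values at times $0$ and $1$ are known from the frame, so we may assume that $\theta_z(p,q)\geq2$. In particular $k\geq1$, $p\geq I_z$ and $q\geq J_z$. Put
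\[ \ell=\min(p,G_z(q))-a,\qquad \Delta_j=a+\sum_{i\leq j}F_i(\ell)+\sum_{i>j}F_i(\ell-1)\quad(0\leq j\leq k). \]
We have $\Delta_0\leq q$. Indeed, if $\ell+a-1\geq I_z$, then $\Delta_0=F_z(\ell+a-1)$ by~\eqref{eq:or}, and this is at most $q$ by~\eqref{eq:inverse}, because $G_z(q)>\ell+a-1$. Otherwise $\ell-1<I_z-a\leq I_i$ for every $i$, and $\Delta_0$ is the coordinate $D$ of $z$ at time $1$.

Let $j\geq1$ be the least index with $\Delta_j>q$, or $j=k$ if there is none. Put $q_j=q-\Delta_{j-1}+F_j(\ell-1)$, so that $F_j(\ell-1)\leq q_j\leq q$. We claim that
\begin{equation}
\label{eq:time}
\theta_z(p,q)=1+\sum_{i<j}\theta_i(\ell,M-1)+\theta_j(\ell,q_j)+\sum_{i>j}\theta_i(\ell-1,M-1).
\end{equation}
The \emph{level} of a step of a child is the coordinate $P$ of that child just before the step. The run at $z$ first takes all steps of level less than $\ell$. It then takes the steps of level $\ell$, one child after the other from the left. As long as a step of level at most $\ell$ remains, $z$ has $P\leq\ell+a\leq p$. When the turn of child $j$ at level $\ell$ begins, $z$ has $D=\Delta_{j-1}\leq q$. The other children have then received the numbers of steps shown in~\eqref{eq:time}.

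If $\Delta_j>q$, then $F_j(\ell)>q_j$. So child $j$ reaches $D>q_j$ during its turn, at its own time $\theta_j(\ell,q_j)$. This is the step at which $z$ reaches $D>q$, and~\eqref{eq:time} holds.

Otherwise $j=k$ and $F_z(\ell+a)=\Delta_k\leq q$, by~\eqref{eq:or} and $\ell+a\geq I_z$. By~\eqref{eq:inverse} we get $G_z(q)>\ell+a$, hence $\ell+a=p$. So $z$ first has $P>p$ when the turn of child $k$ is over, and it has $D\leq q$ until then. As $F_k(\ell)\leq q_k$, child $k$ has then received $\theta_k(\ell,q_k)$ steps, and~\eqref{eq:time} holds again.

Equation~\eqref{eq:time} calls for one value of $\theta$ at each child, with arguments less than $M$. Applying it down the frame requires at most three values of $F$ or $G$ at each node. A frontier node lies in at most $d$ subframes, so by Lemma~\ref{lem:scaling} it is probed $O(d^2\log^2M)$ times.

Finally, let $z$ be the root. If $H_z\geq\theta_z(M-1,M-1)$, then the run is solved at time $H_z$ and its value is $(G_z(M-1),F_z(M-1))$. Otherwise, its coordinate $P$ is the least $p\geq0$ with $\theta_z(p,M-1)>H_z$, and symmetrically for $D$. Binary search finds both with $O(\log M)$ values of $\theta_z$.

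The bounds in Lemma~\ref{lem:scaling} are step functions. Each has a number of pieces linear in the number of nodes and evaluations in its subframe. Storing them as lists of pieces gives the stated time and memory.
\qed
\end{proof}

\begin{theorem}
\label{thm:additive}
Let $0<\varepsilon\leq1$. In any additive And/Or search with bound $\kappa$, the value $s_x(t)$ can be computed for $t\geq1$ with at most $t^{1+\varepsilon}$ expansions and $b\,(d\log(\kappa bt))^{O(1/\varepsilon)}$ words of memory.
\end{theorem}

\begin{proof}
With the resolver of Prop.~\ref{prop:additive}, we can take $Z=c'd^5\log^4(8\kappa bdt)$ in Prop.~\ref{prop:cost}, for an absolute constant $c'\geq1$. This does not depend on $m$. Choose $m=\lceil Z^{1/\varepsilon}\rceil$.
\qed
\end{proof}

In both theorems, every call to \texttt{value} expands at least one node, and its own work is polynomial in the memory bound. Counting an evaluation of $U_x$ or $K_x$ as one operation, the running time therefore exceeds the number of expansions by a factor polynomial in the memory bound.

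\subsection{Recovering the Minimal (Dis)Proof}

The (dis)proof can be much larger than the available memory, so we print it in preorder. Besides additive costs, we treat the \emph{modal depth} cost of~\cite{mps}. There, atoms are free, $A_\wedge(X)=\max X$ and $A_i(X)=1+\max X$, with $\max\emptyset=0$.

\begin{theorem}
\label{thm:mps}
Fix $0<\varepsilon\leq1$. Suppose that MPS with leftmost tie-breaking makes $n$ expansions on a model checking problem whose tree has depth at most $d$ and branching factor at most $b$. The minimal (dis)proof of MPS can be printed deterministically, without knowledge of $n$, using
\begin{enumerate}
\item $O(n^{2+\varepsilon})$ expansions and $(bd\log n)^{O(1/\varepsilon)}$ words for arbitrary increasing aggregators;
\item $O(n^{1+\varepsilon})$ expansions and $b\,(d\log(\kappa bn))^{O(1/\varepsilon)}$ words for additive integer costs with bound $\kappa$;
\item $O(n^{1+\varepsilon})$ expansions and $b\,(d\log n)^{O(1/\varepsilon)}$ words for modal depth.
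\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\varepsilon/2$. In the first two cases, we use Theorems~\ref{thm:general} and~\ref{thm:additive} with $\delta$. In the third case, finite coordinates are integers in $[0,d]$, so each stream changes value $O(d)$ times. A resolver can locate all changes up to the horizon by binary search and then work in compressed form, as in Sect.~\ref{sec:general}. This gives $\Pi=O(d\log B)$, and we take $m=\lceil Z^{1/\delta}\rceil$. In every case, $s_x(B)$ costs at most $B^\gamma$ expansions, where $\gamma$ is $2+\delta$ or $1+\delta$, and $m\geq d^{1/\delta}$.

To \emph{solve} $x$, call $\mathtt{value}(x,B)$ for $B=1,2,4,\dots$ until the result is solved. The last budget is less than $2n_x$, so this takes $O(n_x^\gamma)$ expansions. The last call also reveals the decisive child of $x$, if there is one. If $B\leq m$, we read it from the stored tree. Otherwise, it is the leftmost child minimizing $K_x(v_y)$ in the final frame. Indeed, the decisive child is preferred at time $B$ and its value no longer changes, while by the proof of Prop.~\ref{prop:correct} each $v_y$ is at least the value that $y$ has at that time.

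We first solve the root. If the last call has $B\leq m$, we print the (dis)proof from the stored tree. Otherwise $d\leq m^\delta<(2n)^\delta$. We then traverse the (dis)proof depth first, solving each of its nodes to learn which children to visit. The stack takes $O(bd)$ words. Every node $x$ of the (dis)proof receives $n_x$ of the $n$ steps of MPS, so the numbers $n_x$ at any one depth add up to at most $n$. The traversal therefore costs $O(dn^\gamma)=O(n^{\gamma+\delta})$ expansions.
\qed
\end{proof}

\subsection{The Case of Proof Number Search}

PNS has the update and selection rules of an additive search with all $a_x=0$. However, its numbers can decrease when a leaf is expanded. When leaves are initialized by an arbitrary heuristic, a near-linear simulation would have a consequence outside game solving.

\begin{proposition}
Suppose that the bounds of Theorem~\ref{thm:mps}(2) could be met for printing the (dis)proof of PNS with leftmost tie-breaking and arbitrary initial numbers in $\{1,\dots,\kappa\}$. Then, for every fixed $\varepsilon>0$, one could decide deterministically whether $N$ integers in $\{1,\dots,N^2\}$ are distinct with $O(N^{1+\varepsilon})$ reads of the input and polylogarithmic memory.
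\end{proposition}

\begin{proof}
Let the integers be $k_1,\dots,k_N$. For each $i$, form a chain of three Or nodes with initial values $(2k_i,1)$, $(2k_i+1,2)$ and $(2N^2+2,1)$, the last node being childless. Join the chains by a balanced binary tree $X$ of Or nodes, in which a node above $c$ chains has initial value $(1,c)$. Let $Y$ be a childless Or node with initial value $(1,N+1)$. The root is an And node with initial value $(1,1)$, left child $X$ and right child $Y$.

The root selects $X$ as long as $X$ has $D\leq N+1$. Within $X$, leaves are expanded in order of $P$. Until the last nodes of the chains are expanded, the coordinate $D$ of $X$ is $N$ plus the number of chains whose current leaf is their second node. Afterwards it only decreases. It thus reaches $N+2$ if and only if two of the $k_i$ are equal. In that case PNS disproves the root through $Y$, and otherwise through $X$. The tree has $O(N)$ nodes and depth $O(\log N)$, and an expansion reads at most two of the integers.
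\qed
\end{proof}

The best bound known to us for this problem in polylogarithmic memory is $\tilde O(N^{3/2})$, and it uses randomization~\cite{cjww}.

\section{Conclusion and discussion}

The (dis)proof of MPS can be obtained in memory polynomial in the depth, the branching factor and the logarithm of the search effort. The number of expansions is nearly quadratic in that of MPS for all increasing aggregators. It is nearly linear for modal depth, and also for additive integer costs when the memory may depend polynomially on their bit length.

Theorem~\ref{thm:general} uses nothing but monotonicity, so it allows any domain heuristic under which an expansion never lowers an effort number. Theorem~\ref{thm:additive} also requires that an expansion changes only one of the two numbers. The heuristics of MPS have this property. Other consistent integer heuristics can be given it by inserting a unary node that separates the two changes. The simulation is then exact for the modified search, whose expansion order may differ from the original one.

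Our bounds are asymptotic. The polynomials have not been optimized, and we make no claim about practical performance. The comparison is with MPS on the search tree, and it says nothing about the savings available to a solver that merges transpositions.

Two questions remain. We do not know whether the exponent $2$ can be lowered for arbitrary aggregators. For additive costs, we do not know whether the factor $n^\varepsilon$ can be made polylogarithmic within the same kind of memory bound, as it can in path finding.

\end{document}
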